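\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{times,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tsp}{{\sf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}_{\mu,L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\hs}{\hat{\mathbf{s}}}
\newcommand{\hy}{\hat{\mathbf{y}}}

\title{Polynomial worst-case iteration complexity of the\\ limited-memory BFGS method for smooth strongly convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

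\begin{abstract}
The classical convergence analysis of the limited-memory BFGS method (L-BFGS) gives an iteration bound that is exponential in the memory length $m$. We prove a bound that is linear in $m$ and independent of the dimension. On a smooth strongly convex function with condition number $\kappa$, L-BFGS with its usual scaling and with a Wolfe or exact line search reaches relative accuracy $\epsilon$ in $O(m\kappa^{3/2}\log(1/\epsilon))$ iterations. If the scaling factor is averaged over the stored pairs, the bound for the Wolfe line search improves to $O(m\kappa\log(1/\epsilon))$.

Conversely, if $\kappa/m^2$ and the dimension are large enough, L-BFGS with exact line search can need $\Omega((\kappa/m)\log(1/\epsilon))$ iterations, whatever the scaling. A fixed memory therefore does not improve on the worst-case order of steepest descent. We also prove sublinear rates for L-BFGS with Wolfe line search on smooth convex functions with bounded sublevel sets. The upper bounds rest on a determinant inequality that bounds the cost of forgetting the oldest pair.
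\end{abstract}

\section{Introduction}

The limited-memory BFGS method was introduced by Nocedal \cite{Nocedal80} and given its present form by Liu and Nocedal \cite{LN89}. It is a default choice for large smooth minimization problems. Its known worst-case guarantees, however, are far weaker than those of steepest descent, and they deteriorate exponentially as the memory grows.

We show that this exponential dependence is an artefact of the analysis. Our main results concern the following functions.

\begin{definition}
For $0<\mu<L$, let $\F(\R^n)$ be the set of differentiable functions $f:\R^n\to\R$ such that $\nabla f$ is $L$-Lipschitz and $f-\frac{\mu}{2}\norm{\cdot}^2$ is convex, both for the Euclidean norm. We write $\kappa=L/\mu$, and $f_*$ for the minimum value of $f$.
\end{definition}

For iterates $\bx_0,\bx_1,\ldots$ put
\[
\bg_k=\nabla f(\bx_k),\qquad \bs_k=\bx_{k+1}-\bx_k,\qquad \by_k=\bg_{k+1}-\bg_k,\qquad
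\lambda_k=\frac{\norm{\by_k}^2}{\bs_k^\tsp\by_k}.
\]
The BFGS update of a positive definite matrix $B$ by the $j$th pair is
\[
U_j(B)=B-\frac{B\bs_j\bs_j^\tsp B}{\bs_j^\tsp B\bs_j}+\frac{\by_j\by_j^\tsp}{\bs_j^\tsp\by_j}.
\]
L-BFGS applies the last $m$ of these updates to a multiple of the identity.

\begin{center}
\fbox{\parbox{0.78\textwidth}{
\textbf{L-BFGS with memory $m\ge1$}
\begin{itemize}
\item[] \textbf{Input:} $f$, $\bx_0\in\R^n$.
\item[] \textbf{for} $k=0,1,\ldots$
\item[]\hspace{1cm} Set $i(k)=\max\{0,k-m\}$ and choose a scaling factor $\beta_k>0$
\item[]\hspace{1cm} $B_k=U_{k-1}\circ\cdots\circ U_{i(k)}(\beta_kI)$
\item[]\hspace{1cm} $\bx_{k+1}=\bx_k-\eta_kB_k^{-1}\bg_k$, with $\eta_k>0$ given by a line search
\end{itemize}}}
\end{center}

If a gradient vanishes, the sequence is taken to be constant from then on. The line search is either \emph{exact}, meaning that $\eta_k$ minimizes $f$ along the line, or it returns any step that satisfies the \emph{Wolfe conditions}
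\begin{equation}\label{eq:wolfe}
f(\bx_{k+1})\le f(\bx_k)+c_1\bg_k^\tsp\bs_k,\qquad \bg_{k+1}^\tsp\bs_k\ge c_2\,\bg_k^\tsp\bs_k,
\end{equation}
with fixed $0<c_1<c_2<1$. The factor $\beta_0$ is arbitrary. For $k\ge1$ we consider two rules:
\[
\text{\emph{standard scaling:}}\quad \beta_k=\lambda_{k-1},\qquad\qquad
\text{\emph{averaged scaling:}}\quad \beta_k=\frac{1}{k-i(k)}\sum_{j=i(k)}^{k-1}\lambda_j .
\]
The first is the rule of \cite{LN89} and \cite[\S7.2]{NW06}. The two agree when $m=1$, and neither uses $\mu$ or $L$.

\begin{theorem}\label{th:main}
Let $f\in\F(\R^n)$, $m\ge1$ and $N\ge1$. Put $c=c_1(1-c_2)$ for the Wolfe line search and $c=1/2$ for the exact line search.
\begin{enumerate}
\item[(a)] With the standard scaling and either line search, L-BFGS satisfies
\[
f(\bx_N)-f_*\le\left(1-\frac{c}{(m+1)\kappa^{3/2}}\right)^N(f(\bx_0)-f_*).
\]
\item[(b)] With the averaged scaling and the Wolfe line search, L-BFGS satisfies
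\[
f(\bx_N)-f_*\le\left(1-\frac{c}{(m+1)\kappa}\right)^N(f(\bx_0)-f_*).
\]
\end{enumerate}
\end{theorem}

For fixed memory, no scaling rule brings the exponent of $\kappa$ below one.

\begin{theorem}\label{th:lower}
There is an absolute constant $C$ with the following property. Let $m,N\ge1$ and $\kappa=L/\mu\ge Cm^2$. Then there are $f\in\F(\R^{N+2})$ and $\bx_0$ such that L-BFGS with memory $m$, exact line search and arbitrary scaling factors $\beta_k>0$ satisfies
\[
f(\bx_N)-f_*\ge\frac1{44}\exp\left(-\frac{CmN}{\kappa}\right)(f(\bx_0)-f_*).
\]
These $N$ steps also satisfy \eqref{eq:wolfe} whenever $c_1\le10^{-3}$.
\end{theorem}

The customary value $c_1=10^{-4}$ lies in this range. In terms of iteration counts, the two theorems give the following.

\begin{corollary}
Fix $c_1$ and $c_2$. On $\F(\R^n)$, the inequality $f(\bx_N)-f_*\le\epsilon(f(\bx_0)-f_*)$ holds after $O(m\kappa^{3/2}\log(1/\epsilon))$ iterations in case (a) of Theorem~\ref{th:main}, and after $O(m\kappa\log(1/\epsilon))$ iterations in case (b). If $m$ is fixed and $c_1\le10^{-3}$, then the worst case in (b), taken over all dimensions and all Wolfe steps, is $\Theta(\kappa\log(1/\epsilon))$ for large $\kappa$ and small $\epsilon$.
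\end{corollary}

Our starting point is the work of de Klerk, Glineur and Taylor \cite{dKGT17}. They proved that the worst-case factor of steepest descent with exact line search on $\F(\R^n)$ is $((\kappa-1)/(\kappa+1))^2$, which corresponds to $\Theta(\kappa\log(1/\epsilon))$ iterations. They also found the worst-case factor when all that is known about the search direction is a bound on its angle with the negative gradient \cite[Theorem 5.1]{dKGT17}. Their bound is attained, so it is the most that a uniform angle condition alone can give.

The known analyses of L-BFGS go through such a condition. Liu and Nocedal \cite{LN89} bound the trace and determinant of each $B_k$, and obtain linear convergence with a constant that is exponential in $n+m$. The eigenvalue estimates of Gower, Goldfarb and Richt\'arik \cite{GGR16} do not involve $n$, but contain the factor $(1+\sqrt\kappa)^{2m}$. For fixed $m$ they lead to $\kappa^{m+O(1)}\log(1/\epsilon)$ iterations. We know of no earlier bound for the unmodified method that is polynomial in both $m$ and $\kappa$.

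With $m=1$ and exact line search, L-BFGS is the Polak--Ribi\`ere--Polyak conjugate gradient method. Das Gupta, Freund, Sun and Taylor \cite{DFST} combined an angle estimate with the theorem of \cite{dKGT17} to obtain $O(\kappa^2\log(1/\epsilon))$ iterations for it. We show in Section~\ref{sec:remarks} that its worst-case order is $\kappa\log(1/\epsilon)$.

More is known for BFGS with full memory. There the trace and determinant can be followed along the whole run, as was done by Powell \cite{Powell76} and by Byrd and Nocedal \cite{BN89}. For the initial matrix $LI$, Jin, Jiang and Mokhtari obtained dimension-free bounds of order $\kappa\log(1/\epsilon)$ with Wolfe steps \cite{JJMwolfe} and $\kappa^{3/2}\log(1/\epsilon)$ with exact steps \cite{JJMexact}. Rates without strong convexity are given in \cite{DJYZ26}. We take from this line of work the idea of bounding a product over all iterations. The obstacle for L-BFGS is that the oldest update, which lies underneath all the others, is removed at every iteration. The new ingredient is Theorem~\ref{th:window}, which controls this removal.

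\section{Background results}

\subsection{Smooth convex functions and interpolation}

We use the following standard facts; see \cite[\S2.1]{Nesterov04}. For $f\in\F(\R^n)$ and all $\bx,\bx'$,
\begin{align}
\norm{\nabla f(\bx)}^2&\ge2\mu(f(\bx)-f_*),\label{eq:PL}\\
f(\bx)-f(\bx')-\nabla f(\bx')^\tsp(\bx-\bx')&\ge\max\Bigl\{\tfrac1{2L}\norm{\nabla f(\bx)-\nabla f(\bx')}^2,\ \tfrac\mu2\norm{\bx-\bx'}^2\Bigr\}.\label{eq:breg}
\end{align}
Adding two copies of \eqref{eq:breg} and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lambda}
\mu\le\frac{\bs_k^\tsp\by_k}{\norm{\bs_k}^2}\le\lambda_k\le L .
\end{equation}
For a convex function with $L$-Lipschitz gradient, \eqref{eq:lambda} holds with $\mu=0$ whenever $\bs_k^\tsp\by_k>0$.

For the lower bound we construct the iterates first and obtain the function from the next theorem.

\begin{theorem}[Taylor, Hendrickx and Glineur \cite{THG17}]\label{th:interp}
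Let finitely many triples $(\bx_i,f_i,\bg_i)\in\R^n\times\R\times\R^n$ be given, and put $E(i,j)=f_i-f_j-\bg_j^\tsp(\bx_i-\bx_j)$. Some $f\in\F(\R^n)$ has $f(\bx_i)=f_i$ and $\nabla f(\bx_i)=\bg_i$ for all $i$ if and only if, for all $i\ne j$,
\[
E(i,j)\ge\frac{1}{2(1-1/\kappa)}\Bigl(\frac1L\norm{\bg_i-\bg_j}^2+\mu\norm{\bx_i-\bx_j}^2-\frac2\kappa(\bg_i-\bg_j)^\tsp(\bx_i-\bx_j)\Bigr).
\]
\end{theorem}

Since $(\bg_i-\bg_j)^\tsp(\bx_i-\bx_j)=E(i,j)+E(j,i)$, a sufficient condition when $\kappa\ge2$ is
\begin{equation}\label{eq:suff}
E(i,j)\ge\frac1L\norm{\bg_i-\bg_j}^2+\mu\norm{\bx_i-\bx_j}^2\qquad\text{for all }i\ne j.
\end{equation}

\subsection{Properties of the BFGS update}

Here and in Section~\ref{sec:window}, $(\bs_j,\by_j)$ is any sequence of pairs with $\bs_j^\tsp\by_j>0$. Normalize them by
\[
\hs_j=\frac{\bs_j}{(\bs_j^\tsp\by_j)^{1/2}},\qquad \hy_j=\frac{\by_j}{(\bs_j^\tsp\by_j)^{1/2}},\qquad\text{so that}\quad \hs_j^\tsp\hy_j=1,\quad\norm{\hy_j}^2=\lambda_j .
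\]
The update preserves positive definiteness, and its inverse is \cite[\S6.1]{NW06}
\begin{equation}\label{eq:inverse}
U_j(B)^{-1}=P_jB^{-1}P_j^\tsp+\hs_j\hs_j^\tsp,\qquad P_j=I-\hs_j\hy_j^\tsp .
\end{equation}
For $i\le k$ and $\beta>0$, let $B_{i,k}(\beta)=U_{k-1}\circ\cdots\circ U_i(\beta I)$, with $B_{k,k}(\beta)=\beta I$. Thus $B_k=B_{i(k),k}(\beta_k)$.

\begin{lemma}\label{lem:var}
For every $\bv\in\R^n$,
\begin{equation}\label{eq:var}
\bv^\tsp B_{i,k}(\beta)\bv=\min_{t_i,\ldots,t_{k-1}}\ \beta\Bigl\lVert\bv+\sum_{l=i}^{k-1}t_l\hs_l\Bigr\rVert^2+\sum_{j=i}^{k-1}\Bigl(\hy_j^\tsp\Bigl(\bv+\sum_{l=j+1}^{k-1}t_l\hs_l\Bigr)\Bigr)^2 .
\end{equation}
Consequently, for all $\beta,\beta'>0$,
\begin{equation}\label{eq:compare}
\min\{1,\beta'/\beta\}\,B_{i,k}(\beta)\ \preceq\ B_{i,k}(\beta')\ \preceq\ \Bigl(\beta'+\sum_{j=i}^{k-1}\lambda_j\Bigr)I .
\end{equation}
\end{lemma}

\begin{proof}
Minimizing a quadratic in one variable gives
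\[
\bv^\tsp U_j(B)\bv=\min_t\,(\bv+t\hs_j)^\tsp B(\bv+t\hs_j)+(\hy_j^\tsp\bv)^2 ,
\]
and \eqref{eq:var} follows by induction on $k$. For the first inequality in \eqref{eq:compare}, compare the objectives in \eqref{eq:var} term by term. For the second, take all $t_l=0$.
\end{proof}

\section{A determinant inequality for a sliding window}\label{sec:window}

By \eqref{eq:compare}, the largest eigenvalue of $B_k$ grows at most linearly with $m$. The exponential factor in earlier analyses comes from the smallest eigenvalue. We do not estimate that eigenvalue, and work instead with
\[
\omega_k(\beta)=\hs_k^\tsp B_{i(k),k}(\beta)\hs_k=\frac{\bs_k^\tsp B_{i(k),k}(\beta)\bs_k}{\bs_k^\tsp\by_k}.
\]
This is the ratio of predicted to observed curvature along the $k$th step. The product of these ratios has a lower bound that depends on neither $m$ nor $n$.

\begin{theorem}\label{th:window}
For any pairs with $\bs_j^\tsp\by_j>0$, any $m,N\ge1$ and any $\beta>0$,
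\[
\prod_{k=0}^{N-1}\omega_k(\beta)\ \ge\ \prod_{k=0}^{N-1}\frac1{1+\lambda_k/\beta}.
\]
\end{theorem}

\begin{proof}
For $i\le k$ define the quadratic form
\[
Q_{i,k}(t_i,\ldots,t_k)=\beta\Bigl\lVert\sum_{l=i}^kt_l\hs_l\Bigr\rVert^2+\sum_{j=i}^{k}\Bigl(\hy_j^\tsp\sum_{l=j+1}^kt_l\hs_l\Bigr)^2 ,
\]
in which the term $j=k$ is zero. This form is positive definite. Indeed, if it vanishes, then $\sum_{l\ge i}t_l\hs_l=0$, so the term $j=i$ equals $t_i^2$ and $t_i=0$. The same argument then gives $t_{i+1}=0$, and so on.

Let $\Delta_{i,k}>0$ be the determinant of $Q_{i,k}$, and put $\Delta_{k+1,k}=1$. For a positive definite form $Q$ and any one of its variables $t$, the Schur complement formula reads
\begin{equation}\label{eq:schur}
\det Q=\det\bigl(Q|_{t=0}\bigr)\cdot\min_{t=1}Q .
\end{equation}
We apply it at both ends of the window.

\emph{The newest pair.} Setting $t_k=0$ in $Q_{i,k}$ gives $Q_{i,k-1}$. By \eqref{eq:var}, the minimum subject to $t_k=1$ is $\hs_k^\tsp B_{i,k}(\beta)\hs_k$. Hence
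\begin{equation}\label{eq:new}
\Delta_{i(k),k}=\omega_k(\beta)\,\Delta_{i(k),k-1}.
\end{equation}

\emph{The oldest pair.} Setting $t_i=0$ in $Q_{i,k}$ gives $Q_{i+1,k}$ plus a square, so the restricted form has determinant at least $\Delta_{i+1,k}$. Now let $t_i=1$ and write $\bv=\sum_{l=i}^kt_l\hs_l$. Since $\hy_i^\tsp\hs_i=1$, the term $j=i$ equals $(1-\hy_i^\tsp\bv)^2$. By the Cauchy--Schwarz inequality,
\[
1=\bigl(\hy_i^\tsp\bv+(1-\hy_i^\tsp\bv)\bigr)^2\le\Bigl(\frac{\lambda_i}\beta+1\Bigr)\bigl(\beta\norm\bv^2+(1-\hy_i^\tsp\bv)^2\bigr)\le\Bigl(1+\frac{\lambda_i}\beta\Bigr)Q_{i,k}.
\]
Thus \eqref{eq:schur} yields
\begin{equation}\label{eq:old}
\Delta_{i,k}\ge\frac{\Delta_{i+1,k}}{1+\lambda_i/\beta}.
\end{equation}

Multiplying the identities \eqref{eq:new} and regrouping, we get
\[
\prod_{k=0}^{N-1}\omega_k(\beta)=\Delta_{i(N-1),N-1}\prod_{k=1}^{N-1}\frac{\Delta_{i(k-1),k-1}}{\Delta_{i(k),k-1}} .
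\]
A ratio on the right equals $1$ if $i(k)=i(k-1)$, and is otherwise bounded by \eqref{eq:old}. The product of the ratios is therefore at least $\prod_{j<i(N-1)}(1+\lambda_j/\beta)^{-1}$. Repeated use of \eqref{eq:old} also gives $\Delta_{i(N-1),N-1}\ge\prod_{j=i(N-1)}^{N-1}(1+\lambda_j/\beta)^{-1}$. Together these prove the theorem.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

Write $\delta_k=f(\bx_k)-f_*$. We may assume that $\delta_N>0$. For the exact line search, set $c_2=0$. Both line searches then give
\begin{equation}\label{eq:curv}
\bs_k^\tsp\by_k\ge(1-c_2)(-\bg_k^\tsp\bs_k)>0 .
\end{equation}
We measure the progress of a step by
\[
\theta_k=\frac{-\bg_k^\tsp\bs_k}{\norm{\bg_k}^2},
\]
which for the gradient method would be the step length. Put $M_k=\beta_k+\sum_{j=i(k)}^{k-1}\lambda_j$. From $B_k\bs_k=-\eta_k\bg_k$, \eqref{eq:curv} and \eqref{eq:compare} we obtain
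\[
\eta_k=\frac{\bs_k^\tsp B_k\bs_k}{-\bg_k^\tsp\bs_k}\ge(1-c_2)\,\omega_k(\beta_k),\qquad
\theta_k=\eta_k\frac{\bg_k^\tsp B_k^{-1}\bg_k}{\norm{\bg_k}^2}\ge\frac{\eta_k}{M_k}.
\]
Theorem~\ref{th:window} holds for arbitrary pairs, so we may apply it with a value $\beta$ that the method never uses. By \eqref{eq:compare}, $\omega_k(\beta_k)\ge\min\{1,\beta_k/\beta\}\,\omega_k(\beta)$. Hence, for every $\beta>0$,
\begin{equation}\label{eq:key}
\prod_{k=0}^{N-1}\theta_k\ \ge\ (1-c_2)^N\prod_{k=0}^{N-1}\frac{\min\{1,\beta_k/\beta\}}{M_k\,(1+\lambda_k/\beta)} .
\end{equation}
Multiplying $\beta_0$ and $\eta_0$ by the same factor changes no iterate. We therefore take $\beta_0=\beta$ in \eqref{eq:key}.

For the averaged scaling, choose $\beta=L$. Then $\beta_k\le L$, $\lambda_k\le L$ and $M_k\le(m+1)\beta_k$, so
\begin{equation}\label{eq:avg}
\Bigl(\prod_{k=0}^{N-1}\theta_k\Bigr)^{1/N}\ge\frac{1-c_2}{2(m+1)L}.
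\end{equation}

For the standard scaling, let $0<\beta\le L$ and put $\chi_k=\max\{\lambda_k/\beta,\beta/\lambda_k\}$. We have $M_k\le(m+1)L$. The product of the numerators in \eqref{eq:key} is at least $\prod_{k=0}^{N-1}\min\{1,\lambda_k/\beta\}$. Since $\min\{1,\lambda_k/\beta\}/(1+\lambda_k/\beta)=1/(1+\chi_k)$, it follows that
\begin{equation}\label{eq:std}
\Bigl(\prod_{k=0}^{N-1}(1+\chi_k)\theta_k\Bigr)^{1/N}\ge\frac{1-c_2}{(m+1)L}.
\end{equation}

Now let $\alpha_k=1-\delta_{k+1}/\delta_k\in(0,1)$, and let $\alpha$ be the geometric mean of $\alpha_0,\ldots,\alpha_{N-1}$. Two applications of the arithmetic--geometric mean inequality give
\begin{equation}\label{eq:amgm}
\frac{\delta_N}{\delta_0}=\prod_{k=0}^{N-1}(1-\alpha_k)\le\Bigl(1-\frac1N\sum_{k=0}^{N-1}\alpha_k\Bigr)^N\le(1-\alpha)^N .
\end{equation}
It remains to bound $\alpha$ from below.

\emph{Wolfe line search.} By \eqref{eq:wolfe} and \eqref{eq:PL}, $\alpha_k\ge2\mu c_1\theta_k$. Together with \eqref{eq:avg}, this proves (b). For (a), choose $\beta=\sqrt{\mu L}$. Then $1+\chi_k\le2\sqrt\kappa$ by \eqref{eq:lambda}, and \eqref{eq:std} gives $\alpha\ge c_1(1-c_2)/((m+1)\kappa^{3/2})$.

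\emph{Exact line search.} Again choose $\beta=\sqrt{\mu L}$. We have $\bg_{k+1}^\tsp\bs_k=0$, and hence $\bs_k^\tsp\by_k=\theta_k\norm{\bg_k}^2$. By \eqref{eq:breg} and \eqref{eq:lambda},
\[
\delta_k-\delta_{k+1}\ge\frac{\bs_k^\tsp\by_k}2\max\Bigl\{\frac{\lambda_k}L,\frac\mu{\lambda_k}\Bigr\}
=\frac{\chi_k\theta_k\norm{\bg_k}^2}{2\sqrt\kappa}\ge\frac{\mu(1+\chi_k)\theta_k}{2\sqrt\kappa}\,\delta_k ,
\]
where the last step uses \eqref{eq:PL} and $2\chi_k\ge1+\chi_k$. Now \eqref{eq:std} gives $\alpha\ge1/(2(m+1)\kappa^{3/2})$. \qed

\subsection{Remarks on the proof of Theorem \ref{th:main}}\label{sec:remarks}

\begin{itemize}
\item The matrix of the form $Q_{i,k}$ is, up to normalization, the matrix that is factorized in the compact representation of Byrd, Nocedal and Schnabel \cite{BNS94}. Identity \eqref{eq:new} is a version of the classical formula for the determinant of a BFGS update. Inequality \eqref{eq:old} is what carries the argument past the removal of a pair.

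\item The proof needs only that pairs are discarded oldest first and that at most $m$ are kept. Part (b) holds for any scaling with $\frac1m\sum_{j=i(k)}^{k-1}\lambda_j\le\beta_k\le L$, for example $\beta_k=L$.

\item For Wolfe steps, the extra factor $\sqrt\kappa$ in (a) comes only from fluctuations of the scaling. If the $\lambda_k$ of a run lie within a factor $K$ of one another, take for $\beta$ the geometric mean of their extremes. Then \eqref{eq:std} gives (a) with $\kappa\sqrt K$ in place of $\kappa^{3/2}$.

\item For $m=1$ and exact line search there is a sharper direct argument. Let $t_k=\norm{\bg_k}^2\norm{\bs_k}^2/(\bg_k^\tsp\bs_k)^2\ge1$, so that $t_0=1$. By \eqref{eq:inverse}, $\bs_{k+1}$ is parallel to $P_k\bg_{k+1}$, whatever the scaling. As $\bg_{k+1}\perp\bs_k$, Bessel's inequality gives
\[
t_{k+1}=1+\frac{\norm{\bs_k}^2(\by_k^\tsp\bg_{k+1})^2}{(\bs_k^\tsp\by_k)^2\norm{\bg_{k+1}}^2}\le\frac{\norm{\bs_k}^2\norm{\by_k}^2}{(\bs_k^\tsp\by_k)^2}=t_k\frac{\norm{\by_k}^2}{\norm{\bg_k}^2}.
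\]
Hence $\prod_{k<N}\norm{\by_k}^2/\norm{\bg_k}^2\ge1$. By \eqref{eq:PL} and \eqref{eq:breg}, $\alpha_k\ge\norm{\by_k}^2/(\kappa\norm{\bg_k}^2)$, so \eqref{eq:amgm} yields $\delta_N\le(1-1/\kappa)^N\delta_0$. With Theorem~\ref{th:lower}, the Polak--Ribi\`ere--Polyak method with exact line search thus has worst-case complexity $\Theta(\kappa\log(1/\epsilon))$.
\end{itemize}

\section{Proof of Theorem \ref{th:lower}}

When the gradients are mutually orthogonal, BFGS updates produce conjugate gradient directions, as in the classical quadratic case \cite{Nazareth79}. Our example behaves in this way, except that once every $2m$ iterations a gradient makes the method cancel the momentum it has built up. All gradients also share a small component that decays slowly.

Fix an integer $r\ge8$, to be chosen at the end, and put
\[
\rho=1-\frac1r,\qquad T=2mr,\qquad a=\frac1{\sqrt{72m}} .
\]
Then $\rho^2\ge3/4$ and $\rho^r\ge1/3$. We first build an infinite sequence in a Hilbert space.

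\subsection{The gradients and the steps}

Divide the indices $0,1,2,\ldots$ into blocks of length $2m$. Index $k$ lies in block $q(k)=\lfloor k/(2m)\rfloor$, and we put $w_k=\rho^{q(k)}$. For $q\ge1$, call $2mq+m-1$ the \emph{restart index} of block $q$. It comes exactly $m$ places after the last index of block $q-1$. We prescribe the following inner products.
\begin{enumerate}
\item $\norm{\bg_k}=3w_k$ if $k$ is the last index of its block, and $\norm{\bg_k}=w_k$ otherwise.
\item If $k$ is the restart index of block $q$, then $\bg_k^\tsp\bg_j=w_k^2$ for the last index $j$ of block $q-1$, and $\bg_k^\tsp\bg_j=-w_k^2/9$ for the first index $j$ of block $q-1$.
\item All other pairs $j\ne k$ with $|q(j)-q(k)|\le1$ have $\bg_j^\tsp\bg_k=0$.
\item If $|q(j)-q(k)|\ge2$, then $\bg_j^\tsp\bg_k=a^2w_jw_k$.
\end{enumerate}
To see that such vectors exist, subtract $a^2w_jw_k$ from the $(j,k)$ entry and divide by the prescribed value of $\norm{\bg_j}\norm{\bg_k}$. The result differs from the identity by a symmetric matrix whose absolute row sums are at most $\frac13+\frac19+\frac19+6ma^2<1$. It is therefore a Gram matrix. So the vectors exist, and can be chosen with $\be^\tsp\bg_k=aw_k$ for a fixed unit vector $\be$.

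Define an interval of indices $J_k$ that ends at $k$. It starts at the first index of block $q(k)-1$ if $q(k)\ge1$ and $k$ precedes the restart index of its block. Otherwise it starts at the first index of block $q(k)$. Then $|J_k|\le3m$ for all $k$, and $|J_k|\ge m$ for $k\ge m-1$. Put
\[
\bu_j=\frac{\bg_j}{\norm{\bg_j}^2},\qquad \bz_k=\sum_{j\in J_k}\bu_j,\qquad \bs_k=-w_k^2\bz_k,\qquad \bx_k=-\sum_{l\ge k}\bs_l .
\]
The gradients indexed by $J_k$ are mutually orthogonal and have norm at least $w_k$. Thus
\begin{equation}\label{eq:slen}
\norm{\bs_k}\le\sqrt{3m}\,w_k,
\end{equation}
and the series for $\bx_k$ converges.

If $k$ is the restart index of block $q$, then rule 2 gives
\begin{equation}\label{eq:cancel}
\bg_k^\tsp\bu_j=\begin{cases}-\rho^2/9&\text{for the first index $j$ of block $q-1$,}\\ \phantom{-}\rho^2/9&\text{for the last index $j$ of block $q-1$.}\end{cases}
\end{equation}

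\begin{lemma}\label{lem:follow}
We have $\bg_k^\tsp\bz_k=1$, and $\bg_k^\tsp\bz_j=0$ for $i(k)\le j<k$. Moreover, $\bs_k$ is a positive multiple of $-B_{i(k),k}(\beta)^{-1}\bg_k$ for every $\beta>0$.
\end{lemma}

\begin{proof}
For $i(k)\le j\le k$, the interval $J_j$ lies in blocks $q(k)-1$ and $q(k)$. If $k$ is not a restart index, the first two claims follow from rule 3. If $k$ is a restart index, then $J_k$ avoids block $q(k)-1$. Each $J_j$ with $k-m\le j<k$ contains that whole block, so the two terms \eqref{eq:cancel} cancel. This proves the first two claims.

It follows that $\bs_j^\tsp\by_j=w_j^2>0$ and $P_j\bv=\bv+(\by_j^\tsp\bv)\bz_j$. Since $\bg_k$ is orthogonal to all stored steps, \eqref{eq:inverse} gives
\[
\beta B_{i(k),k}(\beta)^{-1}\bg_k=P_{k-1}\cdots P_{i(k)}\bg_k .
\]We show that the right side equals $\norm{\bg_k}^2\bz_k$. This is clear for $k=0$.

Let $k\ge1$ not be a restart index. Then $\by_j^\tsp\bg_k=0$ for $i(k)\le j\le k-2$, and $\by_{k-1}^\tsp\bg_k=\norm{\bg_k}^2$. The result is $\bg_k+\norm{\bg_k}^2\bz_{k-1}=\norm{\bg_k}^2\bz_k$.

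Let $k$ be a restart index. If $m=1$, then $\by_{k-1}^\tsp\bg_k=0$ and the result is $\bg_k=w_k^2\bz_k$. If $m\ge2$, then $P_{k-m}\bg_k=\bg_k-w_k^2\bz_{k-m}$. By the orthogonality already proved, $\by_j^\tsp\bz_{k-m}=0$ for $k-m<j<k$. Of the remaining factors, only $P_{k-1}$ therefore changes the vector. It gives $\bg_k+w_k^2(\bz_{k-1}-\bz_{k-m})=w_k^2\bz_k$.
\end{proof}

\subsection{The function values}

Let $\tau_l=-\be^\tsp\bs_l=aw_l^2\sum_{j\in J_l}w_j/\norm{\bg_j}^2$. Each $j\in J_l$ contributes between $a\rho w_l/9$ and $aw_l$. Hence
\begin{equation}\label{eq:tau}
0<\tau_l\le3maw_l\quad\text{for all }l,\qquad \tau_l\ge maw_l/11\quad\text{for }l\ge m-1 .
\end{equation}
Define $\varphi_l=aw_l\tau_l$ for $l\ge m-1$ and $\varphi_l=1/24$ for $l<m-1$, and put $f_k=\sum_{l\ge k}\varphi_l$. For all $l$,
\begin{equation}\label{eq:phi}
\varphi_l\ge aw_l\tau_l,\qquad \frac{w_l^2}{792}\le\varphi_l\le\frac{w_l^2}{24}.
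\end{equation}
Let $E(i,j)$ be as in Theorem~\ref{th:interp}.

\begin{lemma}\label{lem:margin}
There is an absolute constant $c_0>0$ such that, for all $i<j$ and with $\nu=\min\{j-i,T\}$,
\[
\min\{E(i,j),E(j,i)\}\ge c_0w_i^2\Bigl(1+\frac{\nu^2}T\Bigr).
\]
\end{lemma}

\begin{proof}
Put $d=j-i$ and $\pi_{k,l}=-\bg_k^\tsp\bs_l=w_l^2\sum_{p\in J_l}\bg_k^\tsp\bu_p$. Then
\[
E(i,j)=\sum_{l=i}^{j-1}(\varphi_l-\pi_{j,l}),\qquad E(j,i)=\sum_{l=i}^{j-1}(\pi_{i,l}-\varphi_l).
\]

\emph{The first sum.} Let $l<j$. Indices $p\in J_l$ with $q(p)\le q(j)-2$ contribute to $\pi_{j,l}$ exactly what they contribute to $aw_j\tau_l$. The other indices contribute at most zero in total. This follows from \eqref{eq:cancel}, because $J_l$ contains the first index of a block whenever it contains the last. So $\pi_{j,l}\le aw_j\tau_l$. Also $\pi_{j,l}=0$ for $l\ge j-m$, by Lemma~\ref{lem:follow}. With \eqref{eq:phi}, all terms of the sum are nonnegative and
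\begin{equation}\label{eq:E1}
E(i,j)\ge\max\Bigl\{\frac{w_j^2\min\{d,m\}}{792},\ a\sum_{l=i}^{j-1}(w_l-w_j)\tau_l\Bigr\}.
\end{equation}

\emph{The second sum.} For $l\ge i$, write $\pi_{i,l}-\varphi_l=a(w_i-w_l)\tau_l+\sigma_l$. If $q(l)\ge q(i)+3$, then $\sigma_l=0$ by rule 4. There are at most $6m$ other indices $l\ge i$, which we call near. For these, \eqref{eq:tau} gives $\sigma_l\ge\pi_{i,l}-w_i^2/24$.

We have $i\in J_l$ for $i\le l<i+m$, and for these $l$ we get $\pi_{i,l}\ge w_l^2\ge\frac34w_i^2$. A term $\bg_i^\tsp\bu_p$ with $p\in J_l$ and $l\ge i$ is negative only if $i$ is the first index of its block and $p$ is the restart index of the next block. It then equals $-1/9$. This happens for $2m$ values of $l$, all of which come after $2m$ values with $\pi_{i,l}\ge w_i^2$. In every case, the sum of $\pi_{i,l}$ over the near indices $l<j$ is at least $\frac34w_i^2\min\{d,m\}$. Since $\min\{d,6m\}/24\le\min\{d,m\}/4$, we obtain
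\begin{equation}\label{eq:E2}
E(j,i)\ge\frac{w_i^2\min\{d,m\}}2+a\sum_{l=i}^{j-1}(w_i-w_l)\tau_l .
\end{equation}

\emph{Conclusion.} If $d\le T$, then $w_j\ge\rho^rw_i\ge w_i/3$. So \eqref{eq:E1} and \eqref{eq:E2} give
\begin{equation}\label{eq:E3}
\min\{E(i,j),E(j,i)\}\ge\frac{w_i^2\min\{d,m\}}{7128}\qquad\text{for }d\le T.
\end{equation}
This proves the lemma for $d<16m$, where $1+\nu^2/T\le2d\le32\min\{d,m\}$.

For $d\ge16m$, let $h=\lfloor\nu/(2m)\rfloor$, so that $8\le h\le r$ and $q(j)\ge q(i)+h$. The blocks $q(i)+t$ with $1\le t\le h-1$ lie between $i$ and $j$. For $l$ in block $q(i)+t$,
\[
w_l-w_j\ge\frac{(h-t)w_i}{3r},\qquad w_i-w_l\ge\frac{tw_i}{3r},\qquad \tau_l\ge\frac{maw_i}{33}.
\]
Each of the two terms in \eqref{eq:E1} and \eqref{eq:E2} that involve $\tau_l$ is thus at least
\[
\frac{ma^2w_i^2}{99r}\cdot2m\cdot\frac{h(h-1)}2 .
\]
This is at least an absolute constant times $w_i^2\nu^2/T$. If $d>T$, then $\nu^2/T=T\ge1$ and we are done. If $d\le T$, we combine this bound with \eqref{eq:E3}.
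\end{proof}

\subsection{Completion of the proof}

For $i<j$ we have $\norm{\bg_i-\bg_j}^2\le36w_i^2$. Since $\sum_{l=i}^{j-1}w_l\le w_i\nu$, inequality \eqref{eq:slen} gives $\norm{\bx_i-\bx_j}^2\le3mw_i^2\nu^2$. By Lemma~\ref{lem:margin}, for all $i\ne j$,
\begin{equation}\label{eq:final}
E(i,j)\ge\frac{c_0}{36}\norm{\bg_i-\bg_j}^2+\frac{c_0}{6m^2r}\norm{\bx_i-\bx_j}^2 .
\end{equation}
Letting one index tend to infinity shows that \eqref{eq:final} remains true after adding the triple $(\bx_*,f_*,\bg_*)=(0,0,0)$.

Multiplying $f$ and all $\beta_k$ by a constant changes no iterate, so we may assume that $L=36/c_0$. Choose $r=\lfloor c_0^2\kappa/(216m^2)\rfloor$, which is at least $8$ if $C$ is large enough. Then \eqref{eq:final} implies \eqref{eq:suff}. The vectors with indices $*,0,\ldots,N$ lie in the span of $\bx_0,\bg_0,\ldots,\bg_N$. Theorem~\ref{th:interp} therefore provides an interpolating function $f\in\F(\R^{N+2})$, and its minimum value is $0$.

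By Lemma~\ref{lem:follow}, each $\bs_k$ with $k<N$ points in the L-BFGS direction and is orthogonal to $\bg_{k+1}$. As $f$ is strongly convex, L-BFGS with exact line search produces exactly $\bx_0,\ldots,\bx_N$. Since $-\bg_k^\tsp\bs_k=w_k^2$ and $\varphi_k\ge w_k^2/792$, the steps satisfy \eqref{eq:wolfe} for $c_1\le10^{-3}$. Finally, summing \eqref{eq:phi} over whole blocks gives
\[
\frac{f_N}{f_0}\ge\frac{\rho^{2q(N)+2}}{33}\ge\frac{\rho^{N/m}}{44}\ge\frac{3^{-N/(mr)}}{44}\ge\frac1{44}\exp\Bigl(-\frac{CmN}\kappa\Bigr)
\]
for a large enough absolute constant $C$. \qed

\section{Extension to convex functions}

Powell \cite{Powell76} proved that full-memory BFGS with Wolfe steps minimizes smooth convex functions with bounded sublevel sets. The convergence theorem for L-BFGS in \cite{LN89} assumes strong convexity. Our inequalities \eqref{eq:avg} and \eqref{eq:std} use only \eqref{eq:curv} and $\lambda_k\le L$, so this assumption can be removed.

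\begin{theorem}\label{th:convex}
Let $f:\R^n\to\R$ be convex with $L$-Lipschitz gradient, and let $\{\bx:f(\bx)\le f(\bx_0)\}$ have diameter at most $R<\infty$. For all $m,N\ge1$, L-BFGS with Wolfe line search satisfies
\begin{align*}
f(\bx_N)-f_*&\le\frac{2(m+1)LR^2}{c_1(1-c_2)N}&&\text{with the averaged scaling,}\\
f(\bx_N)-f_*&\le\frac{5(m+1)^{2/3}LR^2}{(1-c_2)(c_1N)^{1/3}}&&\text{with the standard scaling.}
\end{align*}
\end{theorem}

\begin{proof}
We may assume that $\delta_N>0$. Convexity gives $\delta_k\le R\norm{\bg_k}$. By \eqref{eq:wolfe},
\[
\frac1{\delta_{k+1}}-\frac1{\delta_k}\ge\frac{\delta_k-\delta_{k+1}}{\delta_k^2}\ge\frac{c_1\theta_k}{R^2}.
\]
Summing over $k$, and using \eqref{eq:avg} with the arithmetic--geometric mean inequality, proves the first bound.

For the standard scaling, fix an integer $K$ with $1\le K\le N/2$. Split $\{0,\ldots,2K-1\}$ into a set $S$ of $K$ indices with the smallest values of $\lambda_k$ and its complement $S'$. Choose $\beta$ between the two groups of values. Then
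\[
\prod_{k<2K}(1+\chi_k)\le4^K\,\frac{\prod_{k\in S'}\lambda_k}{\prod_{k\in S}\lambda_k}\le\frac{(4L)^K}{\prod_{k\in S}\lambda_k}.
\]
Write $h_k=-\bg_k^\tsp\bs_k$. By \eqref{eq:lambda} and \eqref{eq:curv}, $\lambda_k\ge(1-c_2)h_k/R^2$. Also $\theta_k\le h_kR^2/\delta_{2K}^2$ for $k<2K$. Substitute these bounds into \eqref{eq:std} for $2K$ iterations. The factors $h_k$ with $k\in S$ cancel, leaving
\[
\Bigl(\prod_{k\in S'}h_k\Bigr)^{1/K}\ge\frac{(1-c_2)^3\delta_{2K}^4}{4(m+1)^2L^3R^6}.
\]

Put $\xi_k=\delta_k/(LR^2)\le1/2$ and $\Gamma=4(m+1)^2/(c_1(1-c_2)^3)$. List $S'$ as $k_1<\cdots<k_K$. We use $c_1h_k\le\delta_k-\delta_{k+1}$, $K!\ge(K/3)^K$, $k_t\ge t-1$ and the monotonicity of $\xi_k$ to get
\[
\xi_{2K}^4\le\Gamma\Bigl(\prod_{t=1}^K(\xi_{k_t}-\xi_{k_t+1})\Bigr)^{1/K}
\le\frac{3\Gamma}{K^2}\sum_{t=1}^Kt\,(\xi_{k_t}-\xi_{k_t+1})
\le\frac{3\Gamma}{K^2}\sum_{t=1}^K\xi_{t-1}.
\]
Let $A=\max_{0\le j\le N}(j+1)^{1/3}\xi_j$. The right side is at most $\frac92\Gamma AK^{-4/3}$.

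If the maximum is attained at some $j\ge2$, take $K=\lfloor j/2\rfloor\ge(j+1)/4$. This gives $A^4\le\frac92\,4^{4/3}\Gamma A\le29\Gamma A$. If it is attained at $j\le1$, then $A\le1$. In both cases $A^3\le29\Gamma$, and the second bound follows.
\end{proof}

\section{Concluding remarks}

On smooth strongly convex functions, L-BFGS with its usual scaling and line search has an iteration bound that is linear in the memory, polynomial in the condition number and independent of the dimension. For fixed memory, the averaged scaling with Wolfe steps attains the order of steepest descent found in \cite{dKGT17}, and no scaling attains a smaller worst-case order. All our results count iterations in exact arithmetic, not evaluations inside the line search.

Two gaps remain. For the standard scaling and fixed $m\ge2$, the worst-case exponent of $\kappa$ lies between $1$ and $3/2$, and we have not determined it. The dependence on the memory also differs between our bounds, which carry the factors $m$ and $1/m$. In the upper bounds, $m$ enters only through the estimate of the largest eigenvalue in \eqref{eq:compare}. A counterpart of Theorem~\ref{th:window} for the ratios $\norm{\bg_k}^2/\bg_k^\tsp B_k^{-1}\bg_k$, if one holds, would remove it.

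\end{document}
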